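\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\def\qed{\hfill$\diamondsuit$\medskip}
\def\E{{\rm E}}
\def\RSS{{\rm RSS}}
\def\X{{\bf X}}
\def\PP{{\bf P}}
\def\I{{\bf I}}
\def\beps{{\bm\epsilon}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\title{The Smallest Spurious Local Solution in Selection of Ultrahigh-Dimensional Interactions Using $L_0$ Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SHL0 method selects main effects and interactions under strong hierarchy by local search, with a penalty $\kappa=c\log p$ for each term. We ask how many false terms a wrong model needs before the search can stop at it. For the linear model with independent normal variables and $c>2$, the answer changes abruptly at $\log p\asymp\sqrt n$. Below this point it is asymptotically $\mu(c)n/\log p$, with an explicit constant $\mu(c)$. Above this point it is bounded, and it equals $3\lceil c/2\rceil$ with probability tending to one when $c$ is not an even integer. The true model is the best sparse model on both sides. The collapse is caused by false interactions whose few extreme entries cancel one another. A penalty of order $\log p+(\log p)^3/n$ is necessary and sufficient to prevent it. Clipping the variables prevents it at the original penalty and restores the constant $\mu(c)$. The same constant applies to the extended BIC without interactions.
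\end{abstract}

\section{Introduction}
\label{sec:introduction}

When $p\gg n$, a regression model with interactions has to be chosen from too many candidates for an exhaustive comparison, and a local search is commonly used instead. Consider the linear model
\begin{equation}
\label{eq:model}
{\bm y}=\beta_0^*{\bm 1}+\sum_{j=1}^p{\bm x}_j\beta_j^*+\sum_{j<k}{\bm x}_j\circ{\bm x}_k\beta_{jk}^*+\beps,\qquad \beps\sim{\cal N}({\bm 0},\phi^*\I),
\end{equation}
where ${\bm x}_j=(x_{1j},\dots,x_{nj})^\top$ and $\circ$ is the entrywise product. A {\it model} $\alpha$ is a set of main effects $j$ and interactions $(j,k)$ that obeys strong hierarchy: $(j,k)\in\alpha$ implies $j,k\in\alpha$. The true model $\alpha^*$ is the smallest model containing every term with a nonzero coefficient.

The \textsf{SHL0} method of Zhang~\cite{zhang2024} charges the same amount $\kappa$ for every term. After the coefficients and the error variance are estimated by maximum likelihood, its objective is equivalent to the generalized information criterion
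\begin{equation}
\label{eq:gic}
{\rm GIC}_\kappa(\alpha)=n\log\RSS(\alpha)+\kappa|\alpha|,
\end{equation}
where $\RSS$ is the residual sum of squares. The method adds and deletes terms until~\eqref{eq:gic} cannot be lowered. Two features are emphasized in~\cite{zhang2024}. One is that $\kappa$ has a closed form, either $(4+\epsilon)\log p$ or $\log p\log\log n$. The other is that a local solution is as good as the global one. The theory there allows candidate models of size $o(n)$, and its widest range of dimensions is $\log p=O(n^d)$ with $d<1/2$.

We ask how small a wrong local solution can be. Let $T_n$ be the least number of false terms in a local solution other than $\alpha^*$. A search that stops with fewer than $T_n$ false terms has found the true model, whatever its starting point and its order of moves. Suppose that the $x_{ij}$ are independent standard normal, $\log p=n^d$, and $\kappa=c\log p$, where $c>2$ is not an even integer. We prove that, with probability tending to one,
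\begin{equation}
\label{eq:summary}
T_n=\begin{cases}[\mu(c)+o(1)]\,n/\log p,&0<d<1/2,\\ 3\lceil c/2\rceil,&1/2<d<1.\end{cases}
\end{equation}
For $c$ slightly above $4$, the first line is about $0.37\,n/\log p$, which is much larger than $\sqrt n$. The second line is $9$. Thus the exponent $1/2$ is a real boundary for local solutions. It is not a boundary for the best sparse model, and it disappears when interactions are excluded.

The reason for the second line is as follows. Among $p$ normal variables, many have an entry of order $\sqrt{\log p}$ at a prescribed observation. The product of two of them has an entry of order $\log p$, which dominates its column when $\log p\gg\sqrt n$. Such a product is useless as a regressor on its own. However, several products can be chosen so that their large entries cancel in their sum, while the rest of the sum is correlated with the noise. Deleting any one of them destroys the cancellation and loses the fit of the whole group. The group is not worth its total penalty, but no single move can improve it.

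Section~\ref{sec:related} discusses earlier results. Section~\ref{sec:method} defines local solutions and states the four main theorems. Section~\ref{sec:theory} develops the lemmas behind them, and Section~\ref{sec:conclusion} lists what remains open. The proofs are collected in the Appendix.

\section{Related Work}
\label{sec:related}

The penalty $2\log p$ goes back to the risk inflation criterion~\cite{foster1994}. Consistency of the global minimizer of the extended BIC was proved in~\cite{chen2008}, and a version for interactions was given in~\cite{he2016}. The largest spurious fit of a given size was studied in~\cite{fanshao2018}, and the first false variable on a forward path in~\cite{su2018}. These results do not determine $T_n$. A local solution requires each false term to look necessary in the presence of all the others, and this can happen when their joint fit is not unusual.

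The closest results are sufficient conditions for the absence of local solutions. Gamarnik and Zadik~\cite{gamarnik2017} treated main effects with a normal design, known sparsity $k$, and sufficiently small noise. They showed that there is no nontrivial local minimum when $n\ge Ck\log p$. Yang, Wainwright, and Jordan~\cite{yang2016} proved unimodality for a posterior distribution that resembles $\exp(-{\rm GIC}_\kappa/2)$; see also~\cite{zhou2022}. Their result covers model sizes up to a small multiple of $n/\log p$, with a sufficiently large penalty and conditions on the normalized columns. We are not aware of an earlier determination of the size at which spurious local solutions first appear, even for main effects alone.

Products of normal variables have exponential tails. For this reason, the restricted eigenvalue bound in~\cite{zhao2016} needs $n$ to be at least of order $(k\log p)^3$, and the condition $\log p=O(\sqrt n)$ appears in~\cite{yu2023}. It is known that large entries can destroy restricted isometry while leaving lower eigenvalue bounds and $L_1$ recovery intact~\cite{adamczak2011,dirksen2018,oliveira2016}. We show that they do damage the local solutions of the $L_0$ criterion.

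Two of our tools are borrowed. Clipping is a standard treatment of heavy tails~\cite{fanwang2021}. Our existence proofs compare the data with a planted model, as in~\cite{achlioptas2008}, and the comparison is a form of the soft covering lemma of information theory~\cite{hayashi2011,steinberg1998}.

\section{Method}
\label{sec:method}

Write $L=\log p$, and abbreviate ``with probability tending to one'' to whp. The following conditions are assumed throughout, for some constant $a>0$.
\begin{itemize}
\item[(A1)] The $x_{ij}$ are independent ${\cal N}(0,1)$ and independent of $\beps$. The true model is finite. Its coefficients and $\phi^*>0$ do not vary with $n$.
\item[(A2)] $L/\log n\rightarrow\infty$ and $L\le n^{1-a}$.
\item[(A3)] $\kappa\ge(2+a)L$ and $\kappa=o(n)$.
\end{itemize}
Every fit includes an intercept. Centering and scaling the variables, as is done in~\cite{zhang2024}, leaves the column space of every hierarchical model unchanged and therefore does not affect~\eqref{eq:gic}.

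\subsection{Local Solutions}

We regard a model as a graph whose vertices are its main effects and whose edges are its interactions. A variable is {\it active} if its main effect belongs to $\alpha^*$. A term is {\it false} if it does not belong to $\alpha^*$. The search described in~\cite[Section 3.3]{zhang2024} has four moves:
\begin{itemize}
\item add a main effect;
\item add an interaction together with any of its missing main effects;
\item delete an interaction;
\item delete a main effect together with all of its interactions.
\end{itemize}
A model with $|\alpha|\le n/2$ is a {\it local solution} if no move lowers~\eqref{eq:gic}. It is {\it spurious} if also $\alpha\ne\alpha^*$. With $\min\emptyset=\infty$, define
$$T_n=\min\{|\alpha\backslash\alpha^*|:\alpha\ \mbox{is a spurious local solution}\}.$$

The constant in~\eqref{eq:summary} comes from the function
\begin{equation}
\label{eq:psi}
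\psi(t)=\min_{s>0}\{s-1-\log s+\log(1+st)\},\qquad t\ge0.
\end{equation}
The minimizer $s_t=2/(1+\sqrt{1+4t})$ solves $ts^2=1-s$, so that $\psi(t)=s_t-1-2\log s_t$ and $\psi'(t)=s_t^2$. Hence $\psi(0)=0$, and the slope of $\psi$ decreases strictly from $1$ to $0$. For $c>2$, let $\mu(c)$ be the unique positive root of
\begin{equation}
\label{eq:mu}
\psi(c\mu)=2\mu.
\end{equation}
For example, $\mu(3)\approx0.21$, $\mu(4)\approx0.37$, and $\mu(6)\approx0.61$.

\begin{thm}
\label{thm:below}
(Below the transition). If $\kappa=cL$ for a constant $c>2$ and $L=o(\sqrt n)$, then $T_nL/n\stackrel{P}\rightarrow\mu(c)$.
\end{thm}

\begin{thm}
\label{thm:above}
(Above the transition). (i) If $\kappa=cL$ for a constant $c>2$ and $L/\sqrt n\rightarrow\infty$, then whp
$$3\lceil c/2\rceil\le T_n\le3\lfloor c/2\rfloor+3.$$
The two bounds agree unless $c$ is an even integer. (ii) If $\kappa/L\rightarrow\infty$ and $\kappa=o(L^3/n)$, then $T_nL/\kappa\stackrel{P}\rightarrow3/2$.
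\end{thm}

The constant in Theorem~\ref{thm:below} is attained by adding only main effects to $\alpha^*$. The upper bounds in Theorem~\ref{thm:above} are attained by adding disjoint interactions with their main effects. In both regimes $T_n=o_p(n)$, so a bound of $o(n)$ on the model size is not enough to make every local solution consistent.

Screening does not remove these solutions once they have been reached. The screened set in~\cite{zhang2024} contains the variables of the base model, and a local solution remains one when fewer variables are available. If both stages are initialized at a spurious local solution, they return it. We make no claim that the default search from the empty model reaches one. In particular, our results do not contradict~\cite[Theorem 11]{zhang2024} as a statement about that default search.

\subsection{Tuning Parameter}

Theorem~\ref{thm:above} covers both closed forms proposed in~\cite{zhang2024}. If $L=n^d$ with $1/2<d<1$, then $\kappa=(4+\epsilon)L$ with $0<\epsilon<2$ gives $T_n=9$ whp, and $\kappa=L\log\log n$ gives $T_n=[3/2+o_p(1)]\log\log n$. The next theorem determines the order of the penalty that prevents the collapse.

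\begin{thm}
\label{thm:tuning}
(Order of the penalty). Fix $\eta\in(0,1)$. (i) If $\kappa\ge(1+\eta)(2L+8L^3/n)$, then there is $\delta>0$ such that $T_n\ge\delta n/L$ whp. (ii) If $\kappa\le(1-\eta)(8/27)L^3/n$, then there is $C$ such that $T_n\le C\kappa/L=o(n/L)$ whp.
\end{thm}

Within (A3), the required penalty is therefore of order $L+L^3/n$. For $L=n^d$, this is $n^d$ when $d\le1/2$ and $n^{3d-1}$ when $1/2<d<2/3$. When $d\ge2/3$, no penalty allowed by (A3) is large enough.

\subsection{Extension}

It is cheaper to change the variables than the penalty. In the {\it clipped version} of the method, each $x_{ij}$ is replaced by ${\rm sgn}(x_{ij})\min(|x_{ij}|,3\sqrt{\log n})$ before the products are formed. The response still follows~\eqref{eq:model} with the original variables. We also consider the {\it main-effect version}, in which neither the true model nor the candidates contain interactions. This is the usual stepwise search with a criterion of extended BIC type.

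\begin{thm}
\label{thm:clipped}
(No transition). Let $\kappa=cL$ for a constant $c>2$. In the clipped version and in the main-effect version, $T_nL/n\stackrel{P}\rightarrow\mu(c)$ throughout the range (A2).
\end{thm}

\section{Theoretical Properties}
\label{sec:theory}

Rescaling ${\bm y}$, we take $\phi^*=1$. Lemmas~\ref{lem:uniform}--\ref{lem:certificate} apply to all three versions. Put $\rho=1+4L^2/n$ in the original version and $\rho=1$ in the other two.

Let ${\bm z}_\tau$ be the column of a term $\tau$. Let $\X_\alpha$ be the design matrix of $\alpha$, including the intercept, and let $\PP_\alpha$ be the projection onto its columns. For a model $\alpha$, write $\tilde\alpha=\alpha\cup\alpha^*$, let $m$ be its number of false terms, and let $v$ be its number of inactive variables. It then has $m-v$ false interactions. Let $\Omega(\delta,C)$ be the set of models with $v\le\delta n/L$ and $m\le Cn/L$. For given $(v,m)$ with $m=O(n/L)$, the number of possible $\tilde\alpha$ is at most
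\begin{equation}
\label{eq:count}
p^vn^{2m}=e^{vL+o(n)}.
\end{equation}
For a fixed vector ${\bm u}$, let $f_{\bm u}$ be the first entry of $\X_{\tilde\alpha}{\bm u}$, and put $\Phi_{\bm u}(s)=\E\exp(-sf_{\bm u}^2/2)$. Clipping changes a given entry with probability at most $n^{-9/2}$. It therefore leaves the active columns unchanged whp, and it changes $\Phi_{\bm u}$ by at most $n^{-3}$.

\begin{lem}
\label{lem:uniform}
For every $\eta\in(0,1)$ there is $\delta>0$ such that, for every $C$, the following hold whp.
\begin{itemize}
\item[(a)] $\X_\alpha^\top\X_\alpha\succeq(1-\eta)n\I$ for all $\alpha\in\Omega(\delta,C)$ containing $\alpha^*$.
\item[(b)] $\|\PP_\alpha\beps\|^2\le(2+\eta)vL+12(m+1)\log n\le\eta n$ for the same models.
\item[(c)] $\|{\bm x}_j\|^2\le(1+\eta)n$ for all $j$. When interactions are allowed, the Gram matrix of $({\bm x}_j,{\bm x}_j\circ{\bm x}_k)$ has norm at most $(1+\eta)\rho n$ for all $j\ne k$, and at most $(1+\eta)n$ if $k$ is active.
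\end{itemize}
\end{lem}

The false coefficients of a local solution cannot be small. Call ${\bm u}$ {\it $\omega$-admissible} for a model if
\begin{itemize}
\item $u_{jk}^2\ge\omega$ for every false interaction $(j,k)$;
\item $u_j^2\ge\omega$ for every inactive variable $j$ of degree zero;
\item $u_j^2+u_{jk}^2\ge2\omega$ for every inactive variable $j$ whose only neighbor is $k$.
\end{itemize}
Given a least squares fit $\hat{\bm\beta}$ of $\alpha$ with residual ${\bm r}$, put $\hat\phi=\|{\bm r}\|^2/n$ and ${\bm b}=\hat{\bm\beta}-{\bm\beta}^*$. We index ${\bm b}$ by $\tilde\alpha$ and the intercept, so that $\beps={\bm r}+\X_{\tilde\alpha}{\bm b}$.

\begin{lem}
\label{lem:admissible}
(a) Let ${\bm u}$ be $\omega$-admissible and let $K$ be a connected set of inactive variables. The sum $W_K$ of $u_\tau^2$ over the terms involving a variable of $K$ is at least $\omega|K|$. It is at least $\omega(|K|+1)$ if an edge leaves $K$. Moreover, $\|{\bm u}\|^2\ge\omega\max(v,m-v)$.

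(b) If $\alpha$ is a local solution and $D$ is the set of terms deleted by a move, then
\begin{equation}
\label{eq:deletion}
\hat\phi\kappa|D|\le\RSS(\alpha\backslash D)-\RSS(\alpha)\le\Big\|\sum_{\tau\in D}\hat\beta_\tau{\bm z}_\tau\Big\|^2.
\end{equation}
For fixed $\eta>0$, whp every local solution has ${\bm r}^\top\X_{\tilde\alpha}{\bm b}=O(\sqrt{n\kappa})$, uniformly in $\alpha$, and ${\bm b}/\hat\phi^{1/2}$ is $\omega$-admissible with $\omega=\kappa/[(1+\eta)\rho n]$.
\end{lem}

These bounds dispose of models with few inactive variables. The first assertion of the next lemma needs only (A1)--(A3). It shows that the collapse concerns local solutions and not the best sparse model.

\begin{lem}
\label{lem:small}
There is $\delta>0$ such that, for every $C>0$, whp $\alpha^*$ is the unique minimizer of~\eqref{eq:gic} over $\Omega(\delta,C)$ and every local solution in $\Omega(\delta,C)$ contains $\alpha^*$. If $\liminf\kappa/(\rho L)>2$, then $\delta$ can be chosen so that whp $\Omega(\delta,C)$ contains no spurious local solution.
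\end{lem}

When $v$ is of order $n/L$, a combination of false columns can be unusually short. This inflates the fitted coefficients and creates local solutions. The chance of a short combination is governed by $\Phi_{\bm u}$, and it can be larger for a quadratic form than for a normal variable of the same variance. The next lemma shows that no interaction graph gains enough from this to pay for its edges. It is the source of the exact constant.

\begin{lem}
\label{lem:laplace}
Fix $R$ and $s_1$. If ${\bm u}$ is $\omega$-admissible for a model with $m\ge1$, and $\|{\bm u}\|\le R$, then
$$\Phi_{\bm u}(s)\le(1+s\omega m)^{-v/(2m)}+O(m^{-1/5}),\qquad 0\le s\le s_1,$$
where the implied constant depends only on $R$ and $s_1$.
\end{lem}

We turn to existence. Let $Q$ be a law for $k\le n$ columns, which may depend on $\beps$. For $J\subseteq\{1,\dots,k\}$, let $\ell_J$ be the density of its $J$-marginal relative to the standard normal law. In the {\it planted model}, $k$ specified inactive columns are drawn from $Q$ given $\beps$, and everything else is generated as before.

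\begin{lem}
\label{lem:planting}
Suppose that there are constants $\theta,\eta\in(0,1)$ such that, whp over $\beps$, we have $\log\E_Q\ell_J^\theta\le\theta(1-\eta)|J|L$ for all $J$. If an event is invariant under permutations of the inactive variables and holds whp in the planted model, then it holds whp under (A1).
\end{lem}

We choose $Q$ so that the planted data look as if they came from a larger true model. Local optimality can then be checked directly.

\begin{lem}
\label{lem:certificate}
Let $\alpha$ be a nonrandom model with bounded degrees and $|\alpha|=o(n)$. Suppose that, given all the variables, the $y_i$ are independent normal with mean vector $\X_\alpha{\bm\beta}+{\bm h}$, where $\|{\bm h}\|^2=o_p(\kappa)$. Suppose that their variances are at most a constant $\sigma^2>0$ and have average $\sigma^2+o_p(1)$. If, for some $\eta>0$, whp
\begin{equation}
\label{eq:certificate}
\|(\I-\PP_{\alpha\backslash D})\X_\alpha{\bm\beta}\|^2\ge(1+\eta)\sigma^2\kappa|D|
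\end{equation}
for every set $D$ deleted by a move, then $\alpha$ is a local solution whp.
\end{lem}

The last lemma carries out the cancellation described in Section~\ref{sec:introduction}.

\begin{lem}
\label{lem:spikes}
Consider the original version with $L\ge\sqrt n$. Fix $\zeta,\gamma,\eta>0$ with $4\zeta+\gamma<4$. Suppose that an integer $N\ge2$ satisfies $N=O(\kappa/L)$ and
\begin{equation}
\label{eq:spikes}
\gamma L\ge(2+\eta)\kappa\left({1\over N}+{n\over\zeta^2L^2}\right).
\end{equation}
Then whp there is a local solution consisting of $\alpha^*$, $2N$ inactive main effects, and $N$ disjoint interactions between them.
\end{lem}

\section{Conclusion}
\label{sec:conclusion}

With a penalty proportional to $\log p$, the smallest spurious local solution of the \textsf{SHL0} criterion falls from order $n/\log p$ to a bounded size as $\log p$ passes $\sqrt n$. Clipping the variables removes this transition. The results are asymptotic, and they are limited to the linear model with independent normal variables, a fixed true model, and $p$ growing faster than every power of $n$. We have not found the exact boundary inside the window $\log p\asymp\sqrt n$, and the constants $8/27$ and $8$ in Theorem~\ref{thm:tuning} do not match. The exact value of $T_n$ in Theorem~\ref{thm:above}(i) is also open when $c$ is an even integer.

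\appendix
\section{Proofs}

The proofs of the lemmas do not use the theorems. We will need one normal integral. If $\ell$ is the density of $Q={\cal N}(\nu,1-w)$ relative to ${\cal N}(0,1)$, and $-1/\theta<w<1$, then
\begin{equation}
\label{eq:renyi}
2\log\E_Q\ell^\theta={\theta(1+\theta)\nu^2\over1+\theta w}-\theta\log(1-w)-\log(1+\theta w).
\end{equation}
We also use that $\max|x_{ij}|\le\sqrt n$ whp, in which case $\|\X_{\tilde\alpha}\|\le n^2$ for all models considered.

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:below}.} We prove the conclusion in any of the three versions, assuming $\kappa=cL$ and $\rho\rightarrow1$.

{\it Lower bound.} Fix $\mu_0\in(0,\mu(c))$. Choose $c'\in(2,c)$ and $\eta>0$ with $\psi(c'\mu_0)\ge2(1+\eta)\mu_0$, and put $\omega=c'L/n$. By Lemma~\ref{lem:small}, it suffices to exclude local solutions with
$$\delta n/L\le v\le m\le\mu_0n/L.$$
We have $\RSS(\alpha)\ge\|(\I-\PP_{\tilde\alpha})\beps\|^2$. Given the variables, the right side is $\chi^2$ with at least $n/2$ degrees of freedom. For a small constant $\phi_0>0$, it is below $\phi_0n$ with probability at most $e^{-(\mu_0+1)n}$. By~\eqref{eq:count}, whp $\hat\phi\ge\phi_0$ for all these models.

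For such a local solution, put ${\bm u}={\bm b}/\hat\phi^{1/2}$ and ${\bm g}=\X_{\tilde\alpha}{\bm u}$. Then $\|\beps/\hat\phi^{1/2}-{\bm g}\|^2=n$. By Lemma~\ref{lem:admissible}(b), ${\bm u}$ is $\omega$-admissible and $\|\beps\|^2/\hat\phi=n+\|{\bm g}\|^2+o(n)$. Therefore the angle between $\beps$ and ${\bm g}$ satisfies
\begin{equation}
\label{eq:angle}
\sin^2(\beps,{\bm g})\,(1+\|{\bm g}\|^2/n)\le1+o(1),
\end{equation}
where the sine is $1$ if ${\bm g}={\bm 0}$ and the $o(1)$ is nonrandom. This inequality is preserved when ${\bm u}$ is shrunk toward zero. For any fixed $R$, it thus holds for a vector in one of two nonrandom sets: the set ${\cal U}_1$ of $\omega$-admissible vectors of norm at most $R$, or the sphere ${\cal U}_2$ of radius $R$.

Choose an $n^{-3}$-net inside each set. The nets have $e^{o(n)}$ points. Passing to the nearest net point moves ${\bm g}$ by at most $1/n$. If $\|{\bm g}\|\le1$, then~\eqref{eq:angle} is automatic at the net point. Otherwise the sine changes by $O(1/(n\|{\bm g}\|))$. In both cases~\eqref{eq:angle} holds at the net point, with a larger $o(1)$.

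Now fix $\tilde\alpha$ and a net point ${\bm u}$. Given ${\bm g}\ne{\bm 0}$, the squared sine has the ${\rm Beta}((n-1)/2,1/2)$ distribution. This stochastically dominates ${\rm Beta}((n-1)/2,1)$, so its distribution function at $w$ is at most $w^{(n-1)/2}$. With $S\sim\chi_{n-1}^2$, the probability of~\eqref{eq:angle} is at most
\begin{equation}
\label{eq:first moment}
e^{o(n)}\,\E(1+\|{\bm g}\|^2/n)^{-(n-1)/2}=e^{o(n)}\,\E[\Phi_{\bm u}(S/n)^n].
\end{equation}
The equality uses the Laplace transform of $S$ and the independence of the rows.

Choose $0<s_0<s_1$ with $\Pr(S/n\notin[s_0,s_1])\le e^{-(\mu_0+1)n}$. The Carbery--Wright inequality~\cite{carbery2001} states that $\Pr\{|f|\le w(\E f^2)^{1/2}\}\le C_0w^{1/2}$ for every nonzero polynomial $f$ of degree at most two in normal variables, with $C_0$ absolute. Without clipping, $\E f_{\bm u}^2=\|{\bm u}\|^2$. We can therefore choose $R$ so that $\Phi_{\bm u}(s_0)\le e^{-\mu_0-1}$ on ${\cal U}_2$. Since $\Phi_{\bm u}$ is decreasing and there are at most $e^{\mu_0n+o(n)}$ models and net points, the contributions from ${\cal U}_2$ and from $S/n\notin[s_0,s_1]$ are negligible.

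On $[s_0,s_1]$, the density of $S/n$ is $\exp\{-n(s-1-\log s)/2+o(n)\}$. Put $\bar m=mL/n\le\mu_0$. For ${\bm u}\in{\cal U}_1$, Lemma~\ref{lem:laplace} bounds the rest of~\eqref{eq:first moment} by
$$\exp\left\{-{n\over2}\min_{s>0}\left[s-1-\log s+{v\over m}\log(1+sc'\bar m)\right]+o(n)\right\}\le\exp\left\{-vL\,{\psi(c'\bar m)\over2\bar m}+o(n)\right\}.$$
Here we used $v/m\le1$ and $s-1-\log s\ge0$. Concavity gives $\psi(c'\bar m)/(2\bar m)\ge1+\eta$. Summing over net points, over models by~\eqref{eq:count}, and over $(v,m)$ gives at most $e^{-\eta\delta n+o(n)}$. Hence $T_n>\mu_0n/L$ whp.

{\it Upper bound.} Fix $\mu_1>\mu(c)$, and choose $t>c\mu_1$ with $\psi(t)<2\mu_1$. Put $s=s_t$, $m=\lfloor\mu_1n/L\rfloor$, and ${\bm e}=m^{-1/2}{\bm 1}\in\mathbb{R}^m$. Plant $m$ columns whose rows are independent given $\beps$, with the $i$th row distributed as
$${\cal N}\big(\sqrt{s(1-s)}\,\epsilon_i{\bm e},\ \I-(1-s^2){\bm e}{\bm e}^\top\big).$$
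On a set $J$ of $qm$ coordinates, this law differs from the standard normal in one direction only. By~\eqref{eq:renyi},
$${2\over n}\log\E_Q\ell_J^\theta\le\theta(1+\theta)qs(1-s){\|\beps\|^2\over n}-\theta\log[1-q(1-s^2)]-\log[1+\theta q(1-s^2)].$$
The right side is convex in $q$ and vanishes at $0$, so it is at most $q$ times its value at $1$. As $n\rightarrow\infty$ and then $\theta\rightarrow0$, that value divided by $\theta$ tends to $s-1-2\log s=\psi(t)<2\mu_1$. Since $|J|L=[1+o(1)]q\mu_1n$, Lemma~\ref{lem:planting} applies for a small fixed $\theta$.

Let $\alpha$ be $\alpha^*$ together with the planted main effects. In the planted model, the component of the $i$th planted row along ${\bm e}$ has variance $s$ and covariance $\sqrt{s(1-s)}$ with $\epsilon_i$. Recall that $ts^2=1-s$. Normal conditioning shows that, given all the variables, ${\bm y}\sim{\cal N}(\X_\alpha{\bm\beta},s\I)$, where ${\bm\beta}$ extends ${\bm\beta}^*$ by the value $(ts/m)^{1/2}$ on each planted variable. In the clipped version, whp no entry used by $\alpha$ is clipped, since each is centered normal with variance at most one. Thus Lemma~\ref{lem:certificate} can be used with $\sigma^2=s$ and with ${\bm h}={\bm 0}$ whp.

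The matrix $\X_\alpha^\top\X_\alpha/n$ is within $o_p(1)$, in operator norm, of the block diagonal matrix with blocks $\I$ and $\I-(1-s){\bm e}{\bm e}^\top$. For the planted block this is the $O_p(\sqrt{m/n})$ bound for a normal sample covariance matrix~\cite[Section 4.7]{vershynin2018}. The other blocks have expected squared Frobenius error $O(m/n)$. The diagonal entries of the inverse are therefore $1+o_p(1)$, uniformly. For the deletion of a planted variable, the left side of~\eqref{eq:certificate} is $[1+o_p(1)]nts/m=[1+o_p(1)]s(t/\mu_1)L$, and $t/\mu_1>c$. Every other deletion removes a nonzero true coefficient, by the minimality of $\alpha^*$, so the left side is then of order $n$. Hence $\alpha$ is a local solution whp, and Lemma~\ref{lem:planting} gives $T_n\le m$ whp. \qed

\noindent
{\bf Proof of Theorem~\ref{thm:above}.} In both cases $\kappa n/L^2=o(L)$ and $L/\sqrt n\rightarrow\infty$. For the upper bounds, take $N=\lfloor c/2\rfloor+1$ in (i), and $N=\lceil(1+\eta')\kappa/(2L)\rceil$ with arbitrary $\eta'>0$ in (ii). Then~\eqref{eq:spikes} holds with $\gamma=4-5\zeta$ and small $\zeta$ and $\eta$. Lemma~\ref{lem:spikes} gives $T_n\le3N$ whp.

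For the lower bounds, it suffices to consider a spurious local solution with $m\le3\kappa/L$. Since $m=o(n/L)$, Lemma~\ref{lem:uniform} holds for these models with some sequence $\eta_n\rightarrow0$. All estimates below are uniform on an event that holds whp. By Lemma~\ref{lem:small}, $\alpha\supset\alpha^*$, so
$$\X_\alpha{\bm b}=\PP_\alpha\beps,\qquad\|\PP_\alpha\beps\|^2\le2vL+o(\kappa)=O(\kappa),\qquad n\|{\bm b}\|^2=O(\kappa),\qquad\hat\phi=1+o(1).$$

Let $U$ be the set of inactive variables that have degree zero, or have degree one with an active neighbor. Let $A$ be the set of terms involving a variable of $U$. Apply~\eqref{eq:deletion} and Lemma~\ref{lem:uniform}(c) to the deletion of each variable in $U$. This gives $n\sum_{\tau\in A}b_\tau^2\ge[1-o(1)]\kappa|A|$, and hence $|A|=O(1)$.

Write $\X_\alpha^\top\X_\alpha/n=(1-\eta_n)\I+{\bf E}$. The matrix ${\bf E}$ is positive semidefinite, and $E_{\tau\tau}\le2\eta_n$ for $\tau\in A$. The columns in $A$ thus have Gram matrix $n[\I+o(1)]$. For $\tau\in A$, we also have $|({\bf E}{\bm b})_\tau|\le(E_{\tau\tau}{\bm b}^\top{\bf E}{\bm b})^{1/2}=o(\sqrt{\kappa/n})$, so the normal equations give ${\bm z}_\tau^\top\beps=nb_\tau+o(\sqrt{n\kappa})$. The projection of $\beps$ onto the columns in $A$ therefore has squared norm at least $\kappa|U|-o(\kappa)$.

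Put $v_1=v-|U|$. Let $D$ be empty, or a set of false terms that is deleted by a move and is disjoint from $A$. Then $\alpha\backslash D$ contains both $\alpha^*$ and $A$. The increase in $\RSS$ is $\|\PP_\alpha\beps\|^2-\|\PP_{\alpha\backslash D}\beps\|^2$, and~\eqref{eq:deletion} gives
\begin{equation}
\label{eq:budget}
\kappa|D|+(\kappa-2L)|U|\le2v_1L+o(\kappa).
\end{equation}
Suppose that $v_1=0$. Taking $D=\emptyset$ and using (A3) shows that $U=\emptyset$. Then some false interaction joins two active variables, and its deletion contradicts~\eqref{eq:budget}. Thus $v_1\ge1$.

Each of these $v_1$ variables has positive degree, so $m\ge3v_1/2$. Deleting one of them removes at least two terms and none in $A$, so $v_1\ge[1-o(1)]\kappa/L$. This proves (ii).

For (i), put $N_0=\lceil c/2\rceil\ge2$, so that $c>2N_0-2$. If all $v_1$ variables have degree one, they are matched among themselves. Then $v_1$ is even and exceeds $2N_0-2$. Otherwise we can take $|D|\ge3$ in~\eqref{eq:budget}, which gives $v_1>3N_0-3\ge2N_0-1$. In either case $v_1\ge2N_0$ and $m\ge3N_0$. \qed

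\noindent
{\bf Proof of Theorem~\ref{thm:tuning}.} In (i), $\kappa\ge2(1+\eta)\rho L$, and Lemma~\ref{lem:small} applies. In (ii), (A3) forces $L\ge\sqrt n$. With $\zeta=2/3$, we have $2\kappa n/(\zeta^2L^2)\le(1-\eta)4L/3$. Take $\gamma$ slightly below $4/3$ and $N=\lceil C'\kappa/L\rceil$ with $C'$ large. Then~\eqref{eq:spikes} holds with a smaller $\eta$, and $T_n\le3N$ whp. \qed

\noindent
{\bf Proof of Theorem~\ref{thm:clipped}.} Both versions have $\rho=1$, so the proof of Theorem~\ref{thm:below} covers them. \qed

\noindent
{\bf Proof of Lemma~\ref{lem:uniform}.} (a) Let $\|{\bm u}\|=1$. Without clipping, $\E f_{\bm u}^2=1$, and hypercontractivity for polynomials of degree two~\cite[Chapter 5]{janson1997} gives $\E f_{\bm u}^4\le81$. In all versions, therefore, $\Phi_{\bm u}(2s)\le1-s+41s^2+o(1)$. Markov's inequality with $s=\eta/164$ gives, for large $n$,
$$\Pr\{\|\X_\alpha{\bm u}\|^2\le(1-\eta/2)n\}\le e^{-\eta^2n/700}.$$
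An $n^{-3}$-net of the unit sphere has $e^{o(n)}$ points. Take $\delta<\eta^2/700$, sum over the nets and the models by~\eqref{eq:count}, and extend from the net by $\|\X_\alpha\|\le n^2$.

(b) Given the variables, $\|\PP_\alpha\beps\|^2$ is $\chi^2$ with at most $k=m+|\alpha^*|+1$ degrees of freedom. We have $\Pr(\chi_k^2>w)\le(1+2/\eta)^{k/2}e^{-w/(2+\eta)}$. By~\eqref{eq:count}, the first inequality fails with probability at most
$$\sum_{m\ge0}(m+1)(1+2/\eta)^{(m+|\alpha^*|+1)/2}n^{-2m-4}=o(1).$$
The second holds because $3\delta<\eta$ and $m\log n=o(n)$.

(c) For a pair $(j,k)$, first keep only the rows with $|x_{ij}|,|x_{ik}|\le\log n$. Their contribution to the Gram matrix is a sum of $n$ independent matrices with means at most $\I$ and entries bounded by $\log^4n$. By Hoeffding's inequality, whp its norm is at most $n+O(\sqrt{nL}\log^4n)=n+o(n)$ for all pairs. This argument also proves the clipped case, where no row is omitted.

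Let $Y_{jk}$ be the sum of $x_{ij}^2+x_{ik}^2$ over the omitted rows. For fixed $s\in(0,1/2)$,
$$\E e^{sY_{jk}}\le\{1+\E[e^{s\chi_2^2};\chi_2^2>\log^2n]\}^n\rightarrow1,$$
so $\max Y_{jk}\le[4+o_p(1)]L$. These rows add at most $Y_{jk}$ to $\|{\bm x}_j\|^2$. They add at most $Y_{jk}^2/4$ to $\|{\bm x}_j\circ{\bm x}_k\|^2$, and whp at most $Y_{jk}\log^2n=o(n)$ if $k$ is active. Bounding the norm of their contribution by its trace completes the proof. \qed

\noindent
{\bf Proof of Lemma~\ref{lem:admissible}.} (a) At least $|K|-1$ edges meet $K$, and at least $|K|$ do if an edge leaves $K$. Each contributes at least $\omega$. If there are more edges than this, we are done. Otherwise $K$ spans a tree with at most one outgoing edge. It is then an isolated variable or contains a variable of degree one, which supplies the remaining $\omega$. Summing over the components of the graph on the inactive variables gives $\|{\bm u}\|^2\ge\omega v$. The false interactions alone give $\|{\bm u}\|^2\ge\omega(m-v)$.

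(b) Local optimality gives $\RSS(\alpha\backslash D)\ge\RSS(\alpha)e^{\kappa|D|/n}$, which implies the first inequality in~\eqref{eq:deletion}. For the second, set the coefficients in $D$ to zero without refitting. Admissibility follows from~\eqref{eq:deletion} and Lemma~\ref{lem:uniform}(c).

Each $\tau\in\alpha^*\backslash\alpha$ can be added by a move that adds at most three terms. This move lowers $\RSS$ by at least $({\bm r}^\top{\bm z}_\tau)^2/\|{\bm z}_\tau\|^2$. By local optimality, it lowers $\RSS$ by at most $n\hat\phi(1-e^{-3\kappa/n})\le3\kappa\hat\phi$. Whp $\|{\bm z}_\tau\|^2\le2n$ for all $\tau\in\alpha^*$, and $\hat\phi\le\|{\bm y}\|^2/n=O(1)$. Hence ${\bm r}^\top\X_{\tilde\alpha}{\bm b}=-\sum_{\tau\in\alpha^*\backslash\alpha}\beta_\tau^*{\bm r}^\top{\bm z}_\tau=O(\sqrt{n\kappa})$. \qed

\noindent
{\bf Proof of Lemma~\ref{lem:small}.} Apply Lemma~\ref{lem:uniform} with a small $\eta$. If $\alpha$ does not contain $\alpha^*$, it misses a nonzero coefficient. Then $\|{\bm b}\|\ge\beta_{\min}$, the smallest nonzero $|\beta_\tau^*|$. Thus $\|\X_{\tilde\alpha}{\bm b}\|^2\ge n\beta_{\min}^2/2$, and for small $\eta$,
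$$|\beps^\top\X_{\tilde\alpha}{\bm b}|\le\sqrt{\eta n}\,\|\X_{\tilde\alpha}{\bm b}\|\le\|\X_{\tilde\alpha}{\bm b}\|^2/4.$$
It follows that $|{\bm r}^\top\X_{\tilde\alpha}{\bm b}|\ge3n\beta_{\min}^2/8$, so $\alpha$ is not a local solution by Lemma~\ref{lem:admissible}(b). It also follows that $\RSS(\alpha)\ge\|\beps\|^2+n\beta_{\min}^2/4$. Since $\kappa|\alpha^*|=o(n)$, the model $\alpha$ has a larger GIC than $\alpha^*$.

Now let $\alpha\supset\alpha^*$ with $m\ge1$. Then $\X_\alpha{\bm b}=\PP_\alpha\beps$ and $\hat\phi\ge1-2\eta$. With $w=\max(v,m-v)$, we have $m/2\le w\le m$ and $\|\PP_\alpha\beps\|^2\le(2+2\eta)wL$ for large $n$. By (A3), for small $\eta$,
$$n\log{\RSS(\alpha^*)\over\RSS(\alpha)}\le{\|\PP_\alpha\beps\|^2\over\hat\phi}\le{2+2\eta\over1-2\eta}\,mL<\kappa m.$$
So $\alpha^*$ is the unique minimizer. If $\alpha$ is a local solution, Lemmas~\ref{lem:uniform}(a) and~\ref{lem:admissible} give
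$$(2+2\eta)wL\ge(1-\eta)n\|{\bm b}\|^2\ge{(1-\eta)(1-2\eta)\over1+\eta}\,{w\kappa\over\rho}.$$
This is impossible for small $\eta$ when $\liminf\kappa/(\rho L)>2$. \qed

\noindent
{\bf Proof of Lemma~\ref{lem:laplace}.} It suffices to treat unclipped variables. Let $Z$ be an independent standard normal variable.

{\it Step 1.} We show that if $Y$ is a finite sum of squares of normal variables, which may be dependent, noncentered, or constant, then
\begin{equation}
\label{eq:quarter}
\E(1+Y)^{-1/2}\le(1+\E Y)^{-1/4}.
\end{equation}
Write $Y$ as a convex combination of squares, each with mean $w=\E Y$. By convexity, we may assume that $Y=\xi^2$, where $\xi\sim{\cal N}(\nu,\sigma^2)$ and $\nu^2+\sigma^2=w$. For $t\ge0$,
$$\E e^{-t\xi^2/2}=(1+t\sigma^2)^{-1/2}\exp\left\{-{t\nu^2\over2(1+t\sigma^2)}\right\}\le(1+tw)^{-1/2}.$$
Taking $t=Z^2$ gives $\E(1+Y)^{-1/2}\le F(w)$, where $F(w)=\E(1+wZ^2)^{-1/2}$. The identity $\E[h'(Z)-Zh(Z)]=0$ with $h(z)=z(1+wz^2)^{-3/2}$ reads
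$$4w^2F''+2(1+4w)F'+F=0.$$
So $g=-F'/F$ satisfies $4w^2g'=1-2(1+4w)g+4w^2g^2$ and $g(0)=1/2$. Put $g_0(w)=1/[4(1+w)]$. At a point where $g=g_0$,
$$4w^2(g'-g_0')={w^2-2w+2\over4(1+w)^2}>0.$$
Since $g(0)>g_0(0)$, there is no first such point. Thus $g>g_0$, and integration gives $F(w)\le(1+w)^{-1/4}$.

{\it Step 2.} Put $\Delta=m^{1/5}$. Let $H$ consist of the active variables, the variables of degree greater than $\Delta$, and the endpoints of the edges with $|u_{jk}|>\Delta^{-2}$. It has at most $2m/\Delta+2R^2\Delta^4=O(m^{4/5})$ inactive members. Condition on the variables in $H$. As a function of the vector ${\bm\xi}$ of the other variables, $f_{\bm u}$ is a constant plus ${\bm d}^\top{\bm\xi}+{\bm\xi}^\top{\bf B}{\bm\xi}/2$. Here $d_j=u_j+\sum_{k\in H}u_{jk}x_{1k}$, and ${\bf B}=(u_{jk})_{j,k\notin H}$ is symmetric with zero diagonal. Its absolute row sums give $\|{\bf B}\|\le1/\Delta$. The conditional variance is
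$$V=\sum_{j\notin H}d_j^2+\sum_{j<k;\ j,k\notin H}u_{jk}^2.$$
Let $\lambda_i$ be the eigenvalues of ${\bf B}$, and let $\tilde d_i$ be the coordinates of ${\bm d}$ in its eigenbasis. The conditional characteristic function of $f_{\bm u}$ at $t$ has modulus
$$\prod_i(1+t^2\lambda_i^2)^{-1/4}\exp\left\{-{t^2\tilde d_i^2\over2(1+t^2\lambda_i^2)}\right\}\le\exp\left\{-{t^2V\over2(1+t^2/\Delta^2)}\right\}\le e^{-t^2V/2}+{t^2\over\Delta^2}.$$
The first inequality uses $\log(1+w)\ge w/(1+w)$. Averaging over $t=\sqrt sZ$ and over the variables in $H$ gives
\begin{equation}
\label{eq:conditional}
\Phi_{\bm u}(s)\le\E(1+sV)^{-1/2}+s/\Delta^2.
\end{equation}

{\it Step 3.} Let $v'$ be the number of variables outside $H$. Split their graph into components, and let $q$ be the number of components joined to $H$ by an edge. Then $q\le v'$ and $v'+q\le m$. We apply Lemma~\ref{lem:admissible}(a) to each component $K$. If $K$ is not joined to $H$, its contribution to $V$ is the constant $W_K\ge\omega|K|$. If it is joined to $H$, its contribution has mean $W_K\ge\omega(|K|+1)$, and its internal edges contribute a constant that is at least $\omega(|K|-1)$. Hence $V=\omega(v'-q)+Y$, where $Y$ is as in Step 1 and $\E Y\ge2\omega q$. Applying~\eqref{eq:quarter} to $sY/[1+s\omega(v'-q)]$ gives
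$$\E(1+sV)^{-1/2}\le[1+s\omega(v'-q)]^{-1/4}[1+s\omega(v'+q)]^{-1/4}\le(1+s\omega m)^{-v'/(2m)}.$$
The last step uses $1+tw\ge(1+w)^t$ with $t=(v'\pm q)/m\in[0,1]$. Finally, $(v-v')/m=O(m^{-1/5})$, and $\omega m\le2R^2$ by Lemma~\ref{lem:admissible}(a). Replacing $v'$ by $v$ and using~\eqref{eq:conditional} proves the lemma. \qed

\noindent
{\bf Proof of Lemma~\ref{lem:planting}.} Form $k$ disjoint groups of $q=\lfloor p/(2n)\rfloor$ inactive variables, and plant the $j$th column at a uniformly chosen position in the $j$th group. This does not change the planted probability of an invariant event. Given $\beps$, the likelihood ratio $\Lambda$ against (A1) is the average of $\ell_{\{1,\dots,k\}}$ over the $q^k$ choices of positions.

Condition on the planted positions and columns. A choice that agrees with the planted one exactly on $J$ has conditional mean $\ell_J$, and there are at most $q^{k-|J|}$ such choices. By the concavity and subadditivity of $w\mapsto w^\theta$, the planted expectation satisfies
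$$\E\Lambda^\theta\le\sum_Jq^{-\theta|J|}\E_Q\ell_J^\theta\le[1+(p^{1-\eta}/q)^\theta]^k\rightarrow1,$$
where the limit follows from (A2). The Kullback--Leibler divergence $\E\log\Lambda$ is at most $\theta^{-1}\log\E\Lambda^\theta$. By Pinsker's inequality, the total variation distance tends to zero, uniformly over those $\beps$ that satisfy the hypothesis. \qed

\noindent
{\bf Proof of Lemma~\ref{lem:certificate}.} Put ${\bm e}={\bm y}-\X_\alpha{\bm\beta}-{\bm h}$. Since $|\alpha|=o(n)$, we have $\RSS(\alpha)=\|(\I-\PP_\alpha)({\bm h}+{\bm e})\|^2=[1+o_p(1)]n\sigma^2$. A move involving $k$ terms changes $\RSS$ by $\|{\bm\Pi}{\bm y}\|^2$, where ${\bm\Pi}$ is a projection of rank at most $k$ determined by the variables. Given the variables, $\|{\bm\Pi}{\bm e}\|^2$ is stochastically at most $\sigma^2\chi_k^2$. Also $\|{\bm\Pi}{\bm h}\|\le\|{\bm h}\|=o_p(\sqrt\kappa)$.

There are at most $n$ deletions, each of bounded size, so $\|{\bm\Pi}{\bm e}\|^2=O_p(\log n)=o_p(\kappa)$ uniformly over them. By~\eqref{eq:certificate}, whp each raises $\RSS$ by at least $(1+\eta/2)\sigma^2\kappa k$. An addition has $k\le3$ and ${\bm\Pi}\X_\alpha{\bm\beta}={\bm 0}$. The numbers of additions with $k=1,2,3$ are at most $p+n^2$, $np$, and $p^2$. Hence $\|{\bm\Pi}{\bm e}\|^2\le[2+o_p(1)]\sigma^2kL$ uniformly. By (A3), whp each addition lowers $\RSS$ by at most $(1-\eta')\sigma^2\kappa k$ for some $\eta'>0$. Since $\kappa=o(n)$, linearizing the logarithm at these bounds shows that every move raises~\eqref{eq:gic}. \qed

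\noindent
{\bf Proof of Lemma~\ref{lem:spikes}.} Put $\beta=(\gamma L/n)^{1/2}$. The assumptions give
$$NL=O(\kappa)=o(n),\qquad N=o(\sqrt n),\qquad N=o(L),\qquad N\beta^2=O(\kappa/n).$$
Let ${\bf M}=\I_N-N^{-1}{\bm 1}{\bm 1}^\top$ and $a_{il}=(\zeta L|M_{il}|)^{1/2}$. The rows of the projection ${\bf M}$ sum to zero, and $\sum_ia_{il}^2\le2\zeta L$. With independent standard normal $\xi_{il}$ and $\xi_{il}'$, plant the pairs of columns $({\bm x}_l,{\bm x}_l')$, $l=1,\dots,N$, given by
\begin{align*}
x_{il}&=a_{il}+\xi_{il},&x_{il}'&={\rm sgn}(M_{il})a_{il}+\xi_{il}',&&i\le N,\\
x_{il}&=\xi_{il},&x_{il}'&=\beta\epsilon_i\xi_{il}+\xi_{il}',&&i>N.
\end{align*}
Let $\alpha$ consist of $\alpha^*$, the $2N$ planted main effects, and the $N$ products ${\bm x}_l\circ{\bm x}_l'$.

{\it Step 1: the hypothesis of Lemma~\ref{lem:planting}.} The pairs are independent given $\beps$, so it suffices to check subsets of one pair. By~\eqref{eq:renyi}, $\log\E_Q\ell_J^\theta\le\theta(1+\theta)\zeta L$ for ${\bm x}_l$ alone. For ${\bm x}_l'$ alone, the rows $i>N$ are ${\cal N}(0,1+\beta^2\epsilon_i^2)$. Since $\max_i\beta^2\epsilon_i^2=o_p(1)$, they add only $O(\beta^4\sum_i\epsilon_i^4)=o_p(L)$ to the same bound. For the pair, conditioning on $\xi_{il}$ shows that a row $i>N$ contributes $-{1\over2}\log[1-\theta(1+\theta)\beta^2\epsilon_i^2]$. The total for the pair is therefore at most $\theta(1+\theta)[2\zeta+\gamma/2+o_p(1)]L$. Since $\zeta<1$ and $2\zeta+\gamma/2<2$, the hypothesis holds for a small fixed $\theta$.

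{\it Step 2: the law of ${\bm y}$ given the variables.} Put $f_i=\beta\sum_lx_{il}x_{il}'$ and $d_i=\beta^2\sum_lx_{il}^2$. Given the variables, the $\epsilon_i$ are independent. Their laws are ${\cal N}(0,1)$ for $i\le N$ and ${\cal N}(f_i/(1+d_i),1/(1+d_i))$ for $i>N$. The variances are at most $1$ and have average $1+o_p(1)$. Extend ${\bm\beta}^*$ to ${\bm\beta}$ by the value $\beta$ on the planted products and $0$ on the planted main effects. The conditional mean of ${\bm y}$ is $\X_\alpha{\bm\beta}+{\bm h}$, where $h_i=-f_i$ for $i\le N$ and $h_i=-f_id_i/(1+d_i)$ for $i>N$.

For $i>N$, we have $f_i=d_i\epsilon_i+\beta\sum_l\xi_{il}\xi_{il}'$, so $\E h_i^2\le\E(d_i^4+d_i^3)=O(\kappa^3/n^3)$. For $i\le N$, the products $x_{il}x_{il}'$ are independent with means $\zeta LM_{il}$ and variances $2a_{il}^2+1$. The means cancel in $f_i$, so $\sum_{i\le N}\E h_i^2\le\beta^2(4\zeta NL+N^2)=o(\kappa)$. Altogether, $\|{\bm h}\|^2=o_p(\kappa)$.

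{\it Step 3: deletions.} The rows $i>N$ of $\X_\alpha$ are independent and identically distributed. They have $O(N)$ entries with bounded fourth moments, and their second moment matrix differs from $\I$ by $O(\beta^2)$ in each entry. Since $N^2/n\rightarrow0$ and $N\beta^2\rightarrow0$, their Gram matrix divided by $n$ differs from $\I$ by $o_p(1)$ in Frobenius norm. The first $N$ rows equal $\zeta L{\bf M}$ on the planted products and zero elsewhere, up to an error with expected squared Frobenius norm $O(NL)=o(n)$. By the triangle inequality, uniformly in ${\bm u}$,
\begin{equation}
\label{eq:gram}
\|\X_\alpha{\bm u}\|^2\ge[1-o_p(1)]\,n\,(\|{\bm u}\|^2+\lambda\,{\bm u}_I^\top{\bf M}{\bm u}_I),\qquad\lambda=\zeta^2L^2/n,
\end{equation}
where ${\bm u}_I$ holds the coordinates of the planted products.

A move that deletes a false term has $|D|\le2$ and deletes one product, say the $l$th. The left side of~\eqref{eq:certificate} is then $\|\X_\alpha{\bm u}\|^2$ for some ${\bm u}$ with $({\bm u}_I)_l=\beta$. Under this constraint, the minimum of ${\bm u}_I^\top(\I+\lambda{\bf M}){\bm u}_I$ is $\beta^2/[(\I+\lambda{\bf M})^{-1}]_{ll}$, and
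$$[(\I+\lambda{\bf M})^{-1}]_{ll}={1\over N}+{1-1/N\over1+\lambda}\le{1\over N}+{1\over\lambda}.$$
By~\eqref{eq:gram} and~\eqref{eq:spikes}, the left side of~\eqref{eq:certificate} is at least $[2+\eta-o_p(1)]\kappa$. Every other deletion removes a nonzero true coefficient, and~\eqref{eq:gram} then gives a bound of order $n$. Lemma~\ref{lem:certificate} with $\sigma^2=1$ shows that $\alpha$ is a local solution whp in the planted model. Lemma~\ref{lem:planting} transfers its existence to (A1). \qed

\end{document}
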